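# Blind equalization of Rayleigh channels from a subquadratic number of samples

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies how many samples are needed to equalize a long channel blindly in polynomial time. The channel has one input, one output and a known number $L$ of i.i.d. circular Gaussian taps. The source is i.i.d. and second-order circular, with nonzero kurtosis and finite moments. White Gaussian noise of any fixed power is allowed.

We prove that, as $L\to\infty$, the channel is consistently identified, up to phase and delay, from $L^\gamma$ samples for every $\gamma>(6+\sqrt2)/4\approx1.854$. This is below the quadratic threshold known for independent component analysis. The method uses a reference-based kurtosis contrast whose first reference is computed from the autocorrelation alone. Although the autocorrelation does not determine the phase of the channel, we show that it gives a polynomially better reference than any data-independent choice. The gain comes from the repulsion between the zeros of the channel. The result is asymptotic, and the exponent is not claimed to be optimal.

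*Index Terms*—blind equalization, reference system, kurtosis, sample complexity, determinantal process

## I. INTRODUCTION

### A. Generalities

A non-minimum-phase channel driven by an i.i.d. source of nonzero kurtosis can be identified from fourth-order cumulants [1]. Reference-based contrasts reduce this task to quadratic problems by fixing two arguments of the cumulant [2], [3]. Castella and Moreau [4] proved convergence to stationary points when the reference is regularly updated and the cumulants are exact. Their experiments on random channels show that performance depends strongly on the record length and on the reference. They also note that, without further assumptions, the first reference can only be chosen arbitrarily. This raises two questions: how short can the record be, and can the data supply a better first reference?

The natural benchmark is quadratic. For instantaneous mixtures in dimension $d$, Auddy and Yuan [5] showed that about $d^2$ samples suffice in polynomial time and are necessary for low-degree polynomial methods. The same exponent appears for a channel of length $L$: a data-independent reference produces a signal of size at most about $L^{-1/2}$, while the estimation error from $T$ samples is about $\sqrt{L/T}$.

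Other finite-sample results concern independent snapshots of an instantaneous mixture [6], sparse sources [7], [8], or sources in a known subspace [9]. Second-order identification is possible with several outputs [10]. With one output, reflecting channel zeros through the unit circle gives $2^{L-1}$ channels with the same spectrum [11]. A classical approach selects among them using cumulants [12], but an exhaustive selection takes exponential time.

For channels with i.i.d. Gaussian taps, this paper contributes:

- a polynomial-time identification method that needs only $L^{1.86}$ samples, which is to our knowledge the first subquadratic guarantee in this model;
- a proof that the sample autocorrelation yields a reference that beats every data-independent one by a power of $L$;
- an update rule that turns this weak reference into a consistent estimate in $O(\log L)$ rounds.

Cumulants contracted with a matrix go back to [13]. Our main probabilistic tool is the theorem of Peres and Virág on Gaussian power series [14]. We also use regularized products over zeros, as in [14], [15], the diagonalization of Bergman–Toeplitz operators [16], and Kac's trace method [17].

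Section II gives the model. Section III presents the algorithms and the main theorem, and Section IV explains why they work. The technical proofs are in Appendices A–C.

### B. Notations

Conjugation and conjugate transposition are written $^*$ and $^H$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm. Limits are taken as $L\to\infty$ with all other parameters fixed.

An event has *overwhelming probability* if its complement has probability $O(L^{-C})$ for every $C$. We write $X\prec Y$ if, for every $c>0$, $|X|\le L^cY$ with overwhelming probability. The unit disc carries the hyperbolic distance $d$, with line element $2|dz|/(1-|z|^2)$.

## II. MODEL AND ASSUMPTIONS

### A. Convolutive channel

The observations are

$$x(n)=\sum_{p=0}^{L-1}h(p)s(n-p)+\sigma\zeta(n),\qquad 1\le n\le T=\lceil L^\gamma\rceil. \tag{1}$$

The length $L$ is known. Vectors and matrices indexed by $\{0,\dots,L-1\}$ are extended by zero. We write $\mathbf h$ for the impulse response, $\mathbf h_p=(h(k-p))_k$ for its shifts, and $H$ for its frequency response.

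### B. Assumptions

The source, the noise and the channel are independent and satisfy the following.

**A1.** The $s(n)$ are i.i.d. with a fixed law having all moments finite. Moreover $\mathbb Es=\mathbb Es^2=0$, $\mathbb E|s|^2=1$ and $\kappa\triangleq\mathbb E|s|^4-2\ne0$.

**A2.** The $\zeta(n)$ are i.i.d. standard circular Gaussian, and $\sigma\ge0$ is fixed.

**A3.** The taps $h(p)$ are i.i.d. circular Gaussian with variance $1/L$.

Square QAM sources satisfy A1. Assumption A3 is Rayleigh fading with a uniform delay profile.

## III. EQUALIZATION METHOD

### A. Contrast function

Let $\underline{\mathbf x}(n)=(x(n+k))_{-L<k<2L-1}$. A *reference* is a nonzero positive semidefinite $L\times L$ matrix $\mathbf M$. It defines the quadratic contrast whose matrix is

$$\mathbf C(\mathbf M)_{jk}\triangleq\sum_{l,l'}M_{ll'}\,\mathrm{Cum}\{\underline x_j,\underline x_k^*,\underline x_l^*,\underline x_{l'}\}.$$

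The references of [3], [4] have rank one. By multilinearity, given $\mathbf h$,

$$\mathbf C(\mathbf M)=\kappa\sum_{|p|<L}e_{\mathbf M}(p)\,\mathbf h_p\mathbf h_p^H,\qquad e_{\mathbf M}(p)\triangleq\mathbf h_p^H\mathbf M\mathbf h_p. \tag{2}$$

The *quality* of a reference is $Q(\mathbf M)\triangleq\max_pe_{\mathbf M}(p)/\|\mathbf M\|_F$.

To estimate (2) on a segment of the record, take blocks of $L$ consecutive vectors $\underline{\mathbf x}(n)$, starting $5L$ apart, and group the blocks in pairs. For each pair, with primes marking the second block, form

$$\mathbf U=\frac1L\sum_{n=1}^{L}\big(q(n)-q'(n)\big)\underline{\mathbf x}(n)\underline{\mathbf x}(n)^H-\widehat{\mathbf R}\mathbf M\widehat{\mathbf R}'. \tag{3}$$

Here $q(n)=\underline{\mathbf x}(n)^H\mathbf M\underline{\mathbf x}(n)$, and $\widehat{\mathbf R}$ is the block average of $\underline{\mathbf x}\,\underline{\mathbf x}^H$. The estimate $\widehat{\mathbf C}(\mathbf M)$ is the Hermitian part of the average of the matrices $\mathbf U$.

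### B. A reference from the autocorrelation

Let $1<\gamma<2$. Fix a small $\varepsilon>0$ and a large integer $n_0$, and set

$$m=\lceil1/\varepsilon\rceil,\quad B=\lfloor L^{(\gamma-1-8\varepsilon)/m}\rfloor,\quad \xi=B^m,\quad \delta=\frac{\log^2L}{L},\quad J=\lfloor L^{2-\gamma}\rfloor.$$

*Trees.* Build a tree of depth $m$ in the upper half-plane. Its root is $i\xi\delta$, and a node $u+iy$ has the children

$$u+ky/B+iy/B,\qquad 0\le k<\lfloor B/\log^4L\rfloor.$$

The edges are hyperbolic geodesic segments. There are $n_1=\xi L^{-o(1)}$ leaves, all at height $\delta$, with distinct abscissas in $\delta\mathbb Z$. The isometries $z\mapsto e^{2\pi ij/J}(1+iz)/(1-iz)$, $1\le j\le J$, place $J$ copies of this tree in the unit disc.

*Weights.* Let $\chi(d)=\lceil n_0\tanh d\rceil/n_0$. For a geodesic segment $E$, put $\chi_E(w)=\chi(d(w,E))$ if the orthogonal projection of $w$ on the geodesic through $E$ lies in $E$. Otherwise put $\chi_E(w)=1$. For a path $P$, let $\chi_P$ be the product of $\chi_E$ over its edges. For an analytic function $F$, define

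$$\Phi_P(F)\triangleq\exp\Big(\frac i2\Delta_P\arg F\Big)\prod_{w:\,F(w)=0}\chi_P(w), \tag{4}$$

where $\Delta_P\arg F$ is the continuous increment of the argument along $P$. We set $\Phi_P(F)=0$ if $F$ vanishes on $P$. Then $|\Phi_P|\le1$, and $\Phi_P$ is multiplicative over the edges of $P$.

> **Algorithm Alg.1**
>
> - For $0\le k<\lfloor L/2\rfloor$, let $\hat r_k$ be the average of $x(n-L+1+k)x(n)^*$ over $L\le n\le T/2$. Set $\widehat F(z)=L\sum_k\hat r_kz^k$.
> - For each leaf $b$, compute $\widehat\Phi_b=\Phi_P(\widehat F)$, where $P$ joins the root of its tree to $b$. Set $\mathbf k_b=\sqrt{1-|b|^2}\,\big((b^*)^p\big)_{0\le p<L}$.
> - For the $j$th tree, set $\mathbf v_j=\sum_b\widehat\Phi_b\mathbf k_b\big/\big(\sum_b|\widehat\Phi_b|^2\big)^{1/2}$, with $0/0=0$.
> - Return $\mathbf M=\sum_j\mathbf v_j\mathbf v_j^H$.

### C. Reference update

Let $K_0=2^r$ be the least power of two that is at least $L^{\gamma-1-\varepsilon}$. Cut the second half of the record into $r+2$ equal segments, each preceded by a gap of $L$ samples. Denote by $\mathbf A^{[p]}$ the principal submatrix of $\mathbf A$ on $\{p,\dots,p+L-1\}$.

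> **Algorithm Alg.2**
>
> - Compute $\mathbf A=\widehat{\mathbf C}(\mathbf M)$ on the first segment.
> - For $K=K_0,K_0/2,\dots,1$, repeat:
>
>   *(M)* For both signs and all $|p|,|q|<L$, form the orthogonal projector on $K$ leading eigenvectors of $\pm(\mathbf A^{[p]}+\mathbf A^{[q]})$.
>
>   *(U)* On a new segment, select the projector $\boldsymbol\Pi$ among these that maximizes $\|\widehat{\mathbf C}(\boldsymbol\Pi)\|$. Update $\mathbf A\leftarrow\widehat{\mathbf C}(\boldsymbol\Pi)$.
> - Return a unit vector $\hat{\mathbf h}$ in the range of the last $\boldsymbol\Pi$.

Neither algorithm uses $\kappa$, $\sigma$ or the source law. Together they require one polynomial root computation and polynomially many elementary operations and Hermitian eigendecompositions. This is the sense in which they run in polynomial time.

***Theorem 1:*** *Assume A1–A3 and let $(6+\sqrt2)/4<\gamma<2$. There are $\varepsilon$ and $n_0$, depending only on $\gamma$, such that Alg.1 followed by Alg.2 gives*

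$$\min_{p\in\mathbb Z,\ |c|=1}\|\hat{\mathbf h}-c\,\mathbf h_p\|\longrightarrow0\quad\text{in probability}.$$

*Suppose also that $\sigma>0$ is known. Then the equalizer $\widehat H^*/(|\widehat H|^2+\sigma^2)$, applied to new data, has up to phase and delay a mean square error that exceeds that of the true Wiener equalizer by $o(1)$ in probability.*

### D. Comments

If $\mathbf M$ is independent of the channel, then $e_{\mathbf M}(p)$ has mean at most $\|\mathbf M\|_F/\sqrt L$ and fluctuation $\prec\|\mathbf M\|_F/L$. Hence $Q(\mathbf M)\prec L^{-1/2}$. The role of Alg.1 is to exceed this value by a power of $L$.

The proof uses A3 in an essential way, including the sharp ends of the delay profile. Theorem 1 makes no claim for arbitrary channels, and it does not conflict with the lower bound of [5].

## IV. VALIDITY OF THE ALGORITHMS

### A. Phase information in the autocorrelation

Let $f$ and $g$ be power series whose coefficients of index $k<\lfloor L/2\rfloor$ are $\sqrt L\,h(k)$ and $\sqrt L\,h(L-1-k)^*$, respectively. Complete both with new independent standard circular Gaussian coefficients. Then $f$ and $g$ are independent Gaussian power series.

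Given $\mathbf h$, the mean of $L\hat r_k$ is the $k$th coefficient of $F\triangleq fg$. The extreme lags of the autocorrelation therefore reveal the product $fg$, and we want the phase of the factor $f$.

Formula (4) attributes half of each phase increment of $F$ to $f$. A zero close to the path makes this guess unreliable, since it may belong to either factor. The weight discounts such paths.

Along a geodesic of length $t$, Appendix A shows that the correlation of the guess with the truth decays like $e^{-t/2}$, while its power decays like $e^{-(2-\sqrt2)t}$. Both rates hold up to an error that vanishes as $n_0\to\infty$. The squared correlation coefficient thus decays at rate $\sqrt2-1$, and any rate below $1/2$ improves the reference. For Poisson zeros of the same intensity, the corresponding products would give exactly $1/2$.

***Proposition 1:*** *Assume A1–A3. Let $1<\gamma<2$ and $0<\varepsilon<\min(\gamma-1,2-\gamma)/10$, and let $n_0$ be large enough in terms of $\varepsilon$. With probability tending to one, the output of Alg.1 satisfies*

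$$Q(\mathbf M)\ge L^{-\frac12+(\frac32-\sqrt2)(\gamma-1)-9\varepsilon}.$$

The proof is in Appendix B.

### B. From a weak reference to the channel

By (2), the leading eigenvectors of $\mathbf C(\mathbf M)/\kappa$ nearly span the shifts $\mathbf h_p$ for which $e_{\mathbf M}(p)$ is large. Step *(M)* adds two translates of this profile. A suitable translation aligns its first peak with its last one, and this halves the number of peaks.

***Proposition 2:*** *Assume A1–A3, $1<\gamma<2$ and $0<\varepsilon<(\gamma-1)/2$. Let $\mathbf M$ be a reference computed from the first half of the record, such that $Q(\mathbf M)^{-2}\le L^{\gamma-1-2\varepsilon}$ with probability tending to one. Then the output of Alg.2 satisfies $\max_p|\hat{\mathbf h}^H\mathbf h_p|\to1$ in probability.*

The proof is in Appendix C.

*Proof of Theorem 1:* The condition on $\gamma$ is equivalent to $(4-2\sqrt2)(\gamma-1)>1$. Choose $\varepsilon$ as in Proposition 1, with also $20\varepsilon\le(4-2\sqrt2)(\gamma-1)-1$. Then, with probability tending to one,

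$$Q(\mathbf M)^{-2}\le L^{1-(3-2\sqrt2)(\gamma-1)+18\varepsilon}\le L^{\gamma-1-2\varepsilon}.$$

Proposition 2 and $\|\mathbf h\|\to1$ give the first claim.

For the second, align the phase and the delay. Let $\widehat W$ and $W$ be the estimated and true Wiener responses. The map $z\mapsto z^*/(|z|^2+\sigma^2)$ is bounded and Lipschitz, so $\widehat W-W\to0$ in mean square, and hence in fourth mean. The excess error is $\int|\widehat W-W|^2(|H|^2+\sigma^2)\,d\omega/2\pi$. It tends to zero in probability by the Cauchy–Schwarz inequality, since $\mathbb E|H(\omega)|^4=2$. ∎

## V. CONCLUSION

Under A1–A3, a scalar channel with $L$ taps can be identified in polynomial time from $L^{1.86}$ samples. Second-order statistics cannot identify such a channel, but they supply a reference that lowers the sample exponent of a kurtosis method.

The construction was chosen for the proof. Its constants are large, and no performance claim is made for moderate $L$. The best exponent attainable in polynomial time remains open, as does the extension to other tap distributions.

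## APPENDIX A
## PRODUCTS OVER THE ZEROS OF A GAUSSIAN SERIES

By [14, Theorem 1], the zeros of $f$ form a determinantal process with the Bergman kernel $\mathcal K(z,w)=\pi^{-1}(1-zw^*)^{-2}$. Put $f^\natural(z)=\sqrt{1-|z|^2}f(z)$. The laws of the zeros and of $|f^\natural|$ are invariant under automorphisms of the disc.

Let $\rho$ be the intensity measure of the zeros. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\rho$. Let $\mathcal T_\psi$ be multiplication by $\psi$, compressed to the Bergman space. Then $\|\mathcal T_\psi\|\le\sup|\psi|$ and $\|\mathcal T_\psi\|_F\le\|\psi\|_2$. The centered sum

$$\mathcal N(\ell)=\sum_{f(w)=0}\ell(w)-\int\ell\,d\rho$$

has variance at most $\|\ell\|_2^2$, so it extends from compactly supported $\ell$ to all of $L^2(\rho)$.

### A. Representation by the zeros

Let $\beta_w(z)=(z-w)/(1-w^*z)$, and define

$$\alpha_P(w)=\Delta_P\arg\beta_w,\qquad\ell_b(w)=\log|\beta_w(b)|.$$

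The norm $\|\ell_b\|_2$ is finite and does not depend on $b$. A geodesic subtends an angle at most $\pi$, and $\arg\beta_w$ has hyperbolic gradient of norm $1/\sinh d(w,\cdot)$. Hence, for a geodesic segment or ray $P$,

$$|\alpha_P(w)|\le\min\big(\pi,Ce^{-d(w,P)}\big). \tag{5}$$

***Lemma 1:*** *For a finite piecewise geodesic path $P$ and a point $b$, almost surely,*

$$\Delta_P\arg f-\mathbb E\Delta_P\arg f=\mathcal N(\alpha_P),\qquad \log|f^\natural(b)|-\mathbb E\log|f(0)|=\mathcal N(\ell_b).$$

*Proof:* On $|z|<R<1$, factor $f$ into a finite Blaschke product and an outer function. The contributions of a zero $w$ converge to $\alpha_P(w)$ and $\ell_b(w)$ as $R\to1$. They are $O(1-|w|)$ near the circle, uniformly in $R$, so the convergence holds in $L^2(\rho)$.

The outer function contributes an integral of $\log|f(Re^{i\omega})|$ against a uniformly bounded kernel. These logarithms have constant variance, and their covariance at two distinct angles tends to zero. The centered integral therefore tends to zero in mean square. ∎

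### B. A determinant formula

A *pair* $\mathfrak p=(\ell,\chi)$ consists of $\ell\in L^2(\rho)$ with $\Re\ell\le0$, and a function $0\le\chi\le1$ equal to one outside a compact set. Pairs are multiplied by adding their first entries and multiplying their second entries. The discrepancy between two pairs is

$$D=\|\ell-\ell'\|_2^2+\|\chi-\chi'\|_1.$$

The *size* of a pair is its discrepancy from $(0,1)$, and its *support* is the set where it differs from $(0,1)$. Define

$$Z(\mathfrak p)=\mathbb E\Big[e^{\mathcal N(\ell)}\prod_{f(w)=0}\chi(w)\Big],\quad\varphi=\chi e^\ell,\quad A=\mathcal T_{1-\varphi},\quad X=I-\mathcal T_\varphi^H\mathcal T_\varphi,$$

$$\Lambda_N(\mathfrak p)=2\Re\int(\varphi-1-\ell)\,d\rho+\|A\|_F^2-\sum_{k=2}^N\frac{\operatorname{tr}X^k}{k}.$$

Call the pair *regular* if the Hermitian part of $\mathcal T_\varphi$ is at least $I/20$.

***Lemma 2:*** *For pairs of size $O(t)$, $t\ge1$, the following hold.*

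*(i) $2\log|Z|\le\Lambda_N$. For regular pairs, the difference is $O(\vartheta^Nt)$ with an absolute $\vartheta<1$. If $\Re\ell=0$, then $\Lambda_N\le0$.*

*(ii) $|\Lambda_N(\mathfrak p)-\Lambda_N(\mathfrak p')|\le C_N\sqrt{tD}$. If both pairs are regular, then $Z(\mathfrak p)/Z(\mathfrak p')=\exp O(\sqrt{tD})$.*

*(iii) Consider a bounded number of pairs whose supports are at mutual distance at least $\sqrt t/2$. As $t\to\infty$, the value of $\Lambda_N$ on their product is the sum of their values plus $o(1)$.*

*Proof:* We use the regularized determinant $\det_2$ [18, Ch. 9]. It equals $\det(I-A)e^{\operatorname{tr}A}$ for trace-class $A$, is continuous in $\|\cdot\|_F$, and has modulus at most $e^{\|A\|_F^2/2}$. We claim that

$$Z={\det}_2(I-A)\,\exp\int(\varphi-1-\ell)\,d\rho. \tag{6}$$

For compactly supported $\ell$, this is the determinantal identity $\mathbb E\prod\varphi(w)=\det(I-A)$. The general case follows by truncating $\ell$. Uniform integrability holds because (6), applied to the truncations of $(2\Re\ell,\chi^2)$, bounds the second moments.

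(i) We have $0\le X\le I$ and $|\det_2(I-A)|^2=\det_2(I-X)e^{\|A\|_F^2}$. So $\Lambda_N$ decreases to $2\log|Z|$. For a regular pair, $\|X\|\le1-20^{-2}$ and $\|X\|_F^2=O(t)$, which bounds the remainder. If $\Re\ell=0$, the first two terms of $\Lambda_N$ total at most $\int(|\varphi|^2-1)\,d\rho\le0$.

(ii) Write $\varphi-1-\ell=(\chi-1)e^\ell+(e^\ell-1-\ell)$. On the left half-plane, $|e^\ell|\le1$ and $|e^\ell-1|\le|\ell|$. By the Cauchy–Schwarz inequality, the integral in (6) therefore changes by $O(\sqrt{tD})$. Also $\|A\|_F=O(\sqrt t)$ and $\|A-A'\|_F=O(\sqrt D)$. This proves the first claim.

For the second, interpolate linearly between $A$ and $A'$. The inverse of $I-A$ has norm at most $20$ throughout, and the derivative of $\log\det_2(I-A)$ is $-\operatorname{tr}[(I-A)^{-1}A\dot A]$.

(iii) The integral is additive, and $A$ is the sum of the individual operators $A_j$. Moreover,

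$$\int_{d(z,w)>R}|\mathcal K(z,w)|^2\,d^2w=\mathcal K(z,z)\,\mathrm{sech}^2(R/2).$$

For $j\ne k$, the product $A_jA_k$ thus has trace and Frobenius norm $O(te^{-c\sqrt t})$, and the same holds with adjoints. Every mixed term in $\Lambda_N$ is consequently $o(1)$. ∎

### C. Decay along a geodesic

***Lemma 3:*** *Let the profile $\chi$ satisfy $\tanh d\le\chi(d)\le\min(1,\tanh d+2/n_0)$ and equal one for large $d$. Let $P$ be a geodesic segment of length $t$ ending at $b$. The pairs*

$$\mathfrak p_0=(\pm i\alpha_P/2,\chi_P),\qquad\mathfrak p_1=(\pm i\alpha_P/2+\ell_b,\chi_P),\qquad\mathfrak p_2=(0,\chi_P^2)$$

*are regular and have size $O(1+t)$. As $t\to\infty$, up to errors $O(n_0^{-1/4})+o(1)$,*

$$\frac{\log|Z(\mathfrak p_0)|}t=\frac{\log|Z(\mathfrak p_1)|}t=-\frac14,\qquad\frac{\log Z(\mathfrak p_2)}t=-1+\frac1{\sqrt2}.$$

*Proof:* By conjugation, it suffices to treat the plus sign. Use the coordinates $z=\tanh((\tau+i\theta)/2)$, $|\theta|<\pi/2$. By invariance, we may assume that $P$ is the interval $[0,t]$ of the axis $\theta=0$.

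In these coordinates, $d\rho=d\tau\,d\theta/(4\pi\cos^2\theta)$, and the distance $d$ to the axis satisfies $\tanh d=|\sin\theta|$. The whole axis subtends the angle $\alpha_\infty=\pi\operatorname{sgn}\theta-2\theta$, and $|\alpha_P|\le|\alpha_\infty|$. Applying (5) to $P$ and to the two complementary rays gives

$$\|\alpha_P-\alpha_\infty\mathbf 1_{0\le\tau\le t}\|_2=O(1). \tag{7}$$

The size bounds follow from (7) and $1-|\sin\theta|\le\cos^2\theta$.

The Bergman kernel of the strip is $(2\pi)^{-1}\int e^{i\lambda(w-w'^*)}\lambda/\sinh(\pi\lambda)\,d\lambda$. If $\psi$ depends only on $\theta$, Fourier transformation in $\tau$ therefore turns $\mathcal T_\psi$ into multiplication by the average

$$\mu_\psi(\lambda)=\frac\lambda{\sinh\pi\lambda}\int_{-\pi/2}^{\pi/2}\psi(\theta)e^{-2\lambda\theta}\,d\theta.$$

For all three pairs, $\Re\varphi\ge0$ everywhere and $\Re\varphi\ge1/4$ on $|\theta|\ge\pi/3$. The indicator of this set has $\mu\ge1/3$, because $\cosh2\lambda\theta$ increases with $|\theta|$. The Hermitian part of $\mathcal T_\varphi$ is thus at least $I/12$, which proves regularity.

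Now consider the two ideal symbols

$$\varphi^{(0)}=|\sin\theta|e^{i\alpha_\infty/2}=\frac{1-e^{-2i\theta}}2,\qquad\varphi^{(2)}=\sin^2\theta.$$

Direct integration gives

$$\mu_{\varphi^{(0)}}=\frac{\lambda+i/2}{\lambda+i},\qquad\mu_{\varphi^{(2)}}=\frac{\lambda^2+1/2}{\lambda^2+1}. \tag{8}$$

For either symbol, let $\psi=(1-\varphi)\mathbf 1_{|\theta|\le\theta_1}$ with $\theta_1<\pi/2$. Let $A_t$ be the operator with symbol $\psi\mathbf 1_{0\le\tau\le t}$. Both $|\psi|^2$ and $|\Re\psi|$ are at most $\cos^2\theta$, and $\mu_{\cos^2}=1/(2+2\lambda^2)$. Hence $\|A_t\|\le1/\sqrt2$. The trace norm of $A_t$ is $O(t)$.

On $|\theta|\le\theta_1$, the kernel is bounded and decays exponentially in $\tau-\tau'$. Dominated convergence in the cyclic integral for the trace gives $t^{-1}\operatorname{tr}A_t^k\to(2\pi)^{-1}\int\mu_\psi^k\,d\lambda$. Summing the logarithmic series,

$$\frac1t\log|\det(I-A_t)|\longrightarrow\frac1{2\pi}\int\log|1-\mu_\psi|\,d\lambda.$$

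The integrand is $O((1+\lambda^2)^{-1})$ uniformly in $\theta_1$, so we may let $\theta_1\to\pi/2$. By (8) and the identity

$$\int_{\mathbb R}\log\frac{\lambda^2+a^2}{\lambda^2+1}\,d\lambda=2\pi(a-1),\qquad a>0,$$

the two limits are $-1/4$ and $-1+1/\sqrt2$.

Finally, use (7) and $0\le\chi-|\sin\theta|\le\min(2/n_0,\cos^2\theta)$. The discrepancy between each actual pair and its truncated ideal pair is

$$O(1)+t\,O\big(n_0^{-1/2}+\pi/2-\theta_1\big).$$

The ideal pairs are regular by the same argument as above, so Lemma 2(ii) completes the proof. ∎

## APPENDIX B
## PROOF OF PROPOSITION 1

Choose $n_0$ so that the $O(n_0^{-1/4})$ error in Lemma 3 is below $\varepsilon/4$. Note that $B\le L^\varepsilon$ and $J\xi\delta=L^{-8\varepsilon+o(1)}$.

For a node $a$ and an analytic function $\widetilde F$, define

$$S_a(\widetilde F)=\operatorname*{avg}_{\text{leaves }b\text{ below }a}\Phi_{[a,b]}(\widetilde F)^*f^\natural(b),$$

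where $[a,b]$ is the tree path. The index is omitted when $a$ is the root.

### A. Exact autocorrelation

***Lemma 4:*** *We have $\mathbb E|S(F)|\ge L^{-\varepsilon}\xi^{-1/2}$ for large $L$. For every node $a$ at depth $k$,*

$$S_a(F)\prec L^\varepsilon B^{-(m-k)/2}. \tag{9}$$

*Proof:* The bound (9) is immediate for $k=m$. Otherwise, let $t=(m-k)\log B$, which is of order $\log L$. For $P=[a,b]$, put

$$Y_b=\Phi_P(F)^*f^\natural(b)\frac{f(a)^*}{|f(a)|}=|f^\natural(b)|\,e^{\frac i2(\Delta_P\arg f-\Delta_P\arg g)}\prod_{F(w)=0}\chi_P(w).$$

Then $|S_a(F)|=|\operatorname{avg}_bY_b|$. The mean phase increments of $f$ and $g$ cancel. By independence and Lemma 1,

$$\mathbb EY_b=e^{\mathbb E\log|f(0)|}\,Z(i\alpha_P/2+\ell_b,\chi_P)\,Z(-i\alpha_P/2,\chi_P). \tag{10}$$

*1) Straightening the paths.* Work in the half-plane and put $c_L=\log^{-4}L$. Let $P'$ be the vertical segment of length $t$ ending at $b$. Each node of $P$ is within distance $2c_L$ of the point of $P'$ at the same height. By convexity, the whole path stays within $2c_L$ of $P'$.

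The weights $\chi_P$ and $\chi_{P'}$ therefore differ on a set of measure $O(c_Lt)$. By the argument principle, $\alpha_P-\alpha_{P'}$ is the sum of two terms. One is a bounded winding term, supported on a set of measure $O(c_Lt)$. The other is the angle subtended by a segment of length $O(c_L)$, and has squared norm $O(c_L)$.

The pairs of $P$ and $P'$ thus have discrepancy $O(c_Lt)=o(1/t)$. Their operators differ by $o(1)$, so the pairs of $P$ are regular. By Lemma 2(ii), replacing $P$ by $P'$ multiplies (10) by $1+o(1)$. All the segments $P'$ are congruent, so the resulting value is the same for every leaf. Lemma 3 now gives the lower bound on $\mathbb E|S(F)|$.

*2) Higher moments.* Fix $q$ and leaves $b_1,\dots,b_{2q}$ with abscissas $u_1,\dots,u_{2q}$. Put

$$d_j=\min_{j'\ne j}|u_j-u_{j'}|,\qquad t_j=\log\max(1,d_j/\delta).$$

We claim that, uniformly in the leaves,

$$\big|\mathbb E\,Y_{b_1}\cdots Y_{b_q}Y^*_{b_{q+1}}\cdots Y^*_{b_{2q}}\big|\le\exp\Big(-(\tfrac12-\varepsilon)\sum_jt_j+o(t)\Big). \tag{11}$$

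As in (10), the expectation is a constant times two values of $Z$, each for a product of $2q$ pairs. Modify each product as follows:

- straighten the paths and remove the terms $\ell_{b_j}$;
- from the $j$th segment, remove the heights between $d_je^{-\sqrt t}$ and $d_j$;
- restrict the angle function of each remaining piece to its $\sqrt t/4$-neighborhood.

By (5), the total discrepancy is $O(\sqrt t)$. So $\Lambda_N$ changes by $o(t)$.

The lower piece of the $j$th segment, possibly empty, has length at least $t_j-\sqrt t$. It is at distance at least $\sqrt t$ from every other piece. Group all the upper pieces into one pair, for which $\Lambda_N\le0$ by Lemma 2(i). Apply Lemma 2(iii), and then Lemmas 2(i) and 3 to each lower piece. This gives

$$2\log|Z|\le-(\tfrac12-\varepsilon)\sum_jt_j+O(\vartheta^Nt)+o(t).$$

Since $N$ is arbitrary, (11) follows.

It remains to average (11) over independent uniform leaves. Join each index to its nearest neighbor, breaking ties by a fixed order on pairs of indices. The result is a forest in which each edge is used once or twice, with $2q$ uses in total.

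There are $e^tL^{-o(1)}$ leaves below $a$. Their abscissas are distinct points of $\delta\mathbb Z$ in an interval of length $\delta e^t$. For $l=1,2$ and any fixed leaf abscissa $u'$, it follows that

$$\operatorname*{avg}_u\ \max(1,|u-u'|/\delta)^{-l(1/2-\varepsilon)}\le L^{o(1)}e^{-l(1/2-\varepsilon)t}.$$

Sum over the finitely many forests, and average out their terminal vertices one at a time. We obtain $\mathbb E|S_a(F)|^{2q}\le L^{o(1)}e^{-2q(1/2-\varepsilon)t}$ for every $q$. Markov's inequality gives (9). ∎

### B. Effect of estimation errors

Let $\Omega$ be the $R_0$-neighborhood of a tree, where the constant $R_0$ is large in terms of $n_0$. Consider a random analytic function $\widetilde F$, not necessarily independent of $F$, such that

$$\sup_{z\in\Omega}\sqrt{1-|z|}\,|\widetilde F(z)-F(z)|\prec\sqrt J. \tag{12}$$

***Lemma 5:*** *Let $V(\widetilde F)$ be the average of $|\Phi_P(\widetilde F)|^2$ over the root-to-leaf paths. Under (12), for large $L$,*

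$$\mathbb E|S(\widetilde F)-S(F)|\le L^{-2\varepsilon}\xi^{-1/2},\qquad\mathbb EV(\widetilde F)\le L^\varepsilon\xi^{-(2-\sqrt2)}.$$

*Proof:* Put $G=(1-|z|^2)|F|=|f^\natural g^\natural|$. By invariance, Cauchy's estimates and a union bound, $G$ and its hyperbolic Lipschitz constant are $\prec1$ on $\Omega$. At a fixed point, $\mathbb P(G\le y)\le Cy^2\log(1/y)$ for $y\le1/2$.

*1) The correlation.* Let $E$ be an edge ending at depth $k$. Near $E$, condition (12) gives

$$(1-|z|^2)|\widetilde F-F|\prec\eta_k\triangleq L^{-4\varepsilon}B^{-(k-1)/2}.$$

Let $\Gamma$ be the union of $E$ and the boundaries of the level sets of $\chi_E$. Its length is $O(\log L)$. A grid of mesh $y$ on $\Gamma$ shows that $\mathbb P(\min_\Gamma G\le y)\le L^{o(1)}y$ for $y\ge1/L$.

Suppose the normalized error is below $\frac12\min_\Gamma G$. By Rouché's theorem, the weights in $\Phi_E(\widetilde F)$ and $\Phi_E(F)$ then coincide. The phases differ by at most a constant times the error divided by $\min_\Gamma G$. Integrating the preceding tail bound gives

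$$\mathbb E|\Phi_E(\widetilde F)-\Phi_E(F)|\le L^{o(1)}\eta_k.$$

Replace $F$ by $\widetilde F$ one depth at a time, starting at the root. Since $|\Phi|\le1$,

$$|S(\widetilde F)-S(F)|\le\sum_{k=1}^m\ \operatorname*{avg}_{a\text{ at depth }k}|\Phi_{E_a}(\widetilde F)-\Phi_{E_a}(F)|\,|S_a(F)|,$$

where $E_a$ is the edge ending at $a$. By (9), the expectation is at most $L^{-3\varepsilon+o(1)}B^{1/2}\xi^{-1/2}$. The exceptional events contribute negligibly, because $S_a(F)$ has bounded moments. Since $B\le L^\varepsilon$, the first bound follows.

*2) The power.* In a disc of fixed radius, choose $2q$ distinct points. If $G\le y$ at all of them, then $|f^\natural|$ or $|g^\natural|$ is at most $\sqrt y$ at $q$ of them. This has probability $O(y^q)$. Since $q$ is arbitrary, the supremum of $G$ on the disc and its inverse are both $\prec1$.

We use Cartan's estimate [19, Ch. I, Theorem 11]. If $\Psi$ is analytic on $|z|\le2eR$, with $\Psi(0)=1$ and $|\Psi|\le\Xi$, then $|\Psi|\ge\Xi^{-C(c)}$ on $|z|\le R$ outside discs of total radius $cR$.

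Cover the $(R_0-1)$-neighborhood of the tree by small discs with bounded overlap. In each, apply the estimate in a chart centered at a maximum of $G$, with $c$ small in terms of $n_0$. With overwhelming probability, each component of $\{G<L^{-\varepsilon}\}$ that meets the $(R_0-2)$-neighborhood then has diameter below $1/n_0$. The normalized error is $\prec L^{-4\varepsilon}$. By Rouché's theorem, $F$ and $\widetilde F$ have equally many zeros in each such component.

Define $\chi_P^+$ from the profile $\min(1,\tanh d+2/n_0)$, with each edge shortened by one at both ends. The matching of zeros gives

$$|\Phi_P(\widetilde F)|\le\prod_{F(w)=0}\chi_P^+(w).$$

The pair $(0,(\chi_P^+)^2)$ has discrepancy $o(t)$ from a pair $\mathfrak p_2$ of Lemma 3, with $t=\log\xi$. By Lemma 2(i)–(ii), its value of $Z$ is at most $e^{o(t)}Z(\mathfrak p_2)$. Each of $f$ and $g$ contributes one such factor, which proves the second bound. ∎

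We now check that $\widehat F$ satisfies (12). Let $\mathbf y$ have independent, centered, unit-variance entries with uniformly bounded moments of each order. By [20, Lemma B.26], for every matrix $\mathbf B$ and $q\ge2$,

$$\big(\mathbb E|\mathbf y^H\mathbf B\mathbf y-\operatorname{tr}\mathbf B|^q\big)^{1/q}\le C_q\|\mathbf B\|_F. \tag{13}$$

Given $\mathbf h$, the record is the image of such a vector under a matrix of norm at most $\sup|H|+\sigma\prec1$. The value $\widehat F(z)$ is a quadratic form in the record, with Frobenius norm

$$O\big(L/\sqrt{T(1-|z|)}\big)=O\big(\sqrt{J/(1-|z|)}\big).$$

Its conditional mean is a Taylor polynomial of $F$. The remainder is smaller than every power of $1/L$ with overwhelming probability, since $1-|z|\ge c\delta$ on $\Omega$. So (13) gives the required bound at each point. The submean inequality on polynomially many discs makes it uniform.

### C. Averaging over the trees

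Enlarge the probability space so that $f(z)=\int(1-ze^{-i\omega})^{-1}\,d\mathcal W(\omega)$, where $\mathcal W$ is a complex white noise on the circle. Let $f_j$ be the same integral restricted to $|\omega-2\pi j/J|<\pi/J$. Define $g_j$ in the same way. The couples $(f_j,g_j)$ are independent.

The region $\Omega$ of the $j$th tree lies within Euclidean distance $O(\xi\delta)=o(1/J)$ of $e^{2\pi ij/J}$. There, $f-f_j$ and $g-g_j$ have variance $O(J)$. Hence $f_jg_j$ satisfies (12).

Let $S_j^{\rm loc}$ be $S(f_jg_j)$ for the $j$th tree, with $f$ also replaced by $f_j$ at the leaves. This last replacement costs $O(\sqrt{J\delta})=L^{-4\varepsilon+o(1)}\xi^{-1/2}$ in mean. By Lemmas 4 and 5, the independent variables

$$\min\big(|S_j^{\rm loc}|,\ L^{2\varepsilon}\xi^{-1/2}\big)$$

have means at least $(1-o(1))L^{-\varepsilon}\xi^{-1/2}$. Since $J/L^{6\varepsilon}\to\infty$, their average concentrates by Chebyshev's inequality.

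Write $\widehat S_j$ and $\widehat V_j$ for $S(\widehat F)$ and $V(\widehat F)$ on the $j$th tree. By Lemma 5 and Markov's inequality, with probability tending to one,

$$\operatorname*{avg}_j|\widehat S_j|\ge\tfrac12L^{-\varepsilon}\xi^{-1/2},\qquad\operatorname*{avg}_j\widehat V_j\le L^{2\varepsilon}\xi^{-(2-\sqrt2)}.$$

Up to a negligible Taylor remainder, $\sqrt L\,\mathbf k_b^H\mathbf h=f^\natural(b)$. The Cauchy–Schwarz inequality therefore gives

$$\mathbf h^H\mathbf M\mathbf h\ge(1-o(1))\frac{Jn_1}L\,\frac{(\operatorname{avg}_j|\widehat S_j|)^2}{\operatorname{avg}_j\widehat V_j}\ge J\,\xi^{2-\sqrt2}L^{-1-4\varepsilon-o(1)}.$$

The leaves of all the trees have arguments separated by at least $c\delta$, and $|\mathbf k_b^H\mathbf k_{b'}|\le C/(1+|b-b'|/\delta)$. Their Gram matrix thus has norm $O(\log L)$, so $\|\mathbf M\|_F=O(\sqrt J\log L)$. Hence

$$Q(\mathbf M)\ge\sqrt J\,\xi^{2-\sqrt2}L^{-1-4\varepsilon-o(1)}.$$

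Substituting the values of $J$ and $\xi$ proves Proposition 1, since $4+8(2-\sqrt2)<9$. ∎

## APPENDIX C
## PROOF OF PROPOSITION 2

### A. Preliminary results

With probability tending to one, the channel has the following two properties.

**P1.** $\sup|H|\le\log L$.

**P2.** Uniformly over sets $\mathcal S\subset\{|p|<2L\}$ with $|\mathcal S|\le L^{\gamma-1}$, the Gram matrix of $(\mathbf h_p)_{p\in\mathcal S}$ is within $o(1)$ of the identity in operator norm.

P1 follows from Gaussian tails on a fine grid. For P2, consider the matrices $\mathbf V_{\mathbf c}:\mathbf a\mapsto L^{-1/2}\mathbf c\star\mathbf a$ on $\mathbb C^L$, where $\star$ is convolution and $\mathbf c$ is a unit vector with at most $k$ nonzero entries in $\{|p|<2L\}$. They have Frobenius norm one and operator norm at most $\sqrt{k/L}$.

The distance $\|\mathbf V_{\mathbf c}-\mathbf V_{\mathbf c'}\|$ is at most $L^{-1/2}$ times the largest modulus of the $6L$-point Fourier transform of $\mathbf c-\mathbf c'$. For this metric, [21, Section 4] bounds Talagrand's $\gamma_2$ functional by $O(\sqrt{k/L}\log^2L)$. For $k=L^{\gamma-1}$, the chaos bound [21, Theorem 3.1] then gives

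$$\sup_{\mathbf c}\big|\|\mathbf c\star\mathbf h\|^2-1\big|=O\big(\sqrt{k/L}\log^2L\big)$$

with probability tending to one. This is P2.

From now on, fix a channel satisfying P1 and P2. The Gram matrix of the matrices $\mathbf h_p\mathbf h_p^H$ has row sums at most $\int|H|^4d\omega/2\pi$. Therefore

$$\sum_pe_{\mathbf M}(p)^2\le\|\mathbf M\|_F^2\log^4L. \tag{14}$$

***Lemma 6:*** *For a fixed reference $\mathbf M$ and any segment used in Alg.2,*

$$\|\widehat{\mathbf C}(\mathbf M)-\mathbf C(\mathbf M)\|\prec\sqrt{L/T}\,\|\mathbf M\|_F.$$

*Proof:* The blocks in (3) are independent. Since $\mathbb E\,\underline{\mathbf x}\,\underline{\mathbf x}^T=0$, the moment formula for cumulants gives $\mathbb E\mathbf U=\mathbf C(\mathbf M)$.

By (13) and P1, every fixed moment norm of $\max_n|q(n)-q'(n)|$ is at most $L^{o(1)}\|\mathbf M\|_F$. The data matrix of a block is Hankel. So $\|\widehat{\mathbf R}\|\le L^{-1}\sup_\omega|\sum x(n)e^{in\omega}|^2$, where the sum has fewer than $4L$ terms. Rosenthal's inequality on a grid bounds each moment norm of this quantity by $L^{o(1)}$. Each moment norm of $\|\mathbf U\|$ is thus at most $L^{o(1)}\|\mathbf M\|_F$.

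Symmetrization and the noncommutative Khintchine inequality [22] give

$$\Big(\mathbb E\Big\|\sum_j(\mathbf U_j-\mathbb E\mathbf U_j)\Big\|^q\Big)^{1/q}\le C_q\sqrt{\log L}\,\Big(\mathbb E\Big(\sum_j\|\mathbf U_j\|^2\Big)^{q/2}\Big)^{1/q}.$$

There are $TL^{-1-o(1)}$ summands, and $q$ is arbitrary. ∎

***Lemma 7:*** *Let $e$ be a real sequence supported in $\{|p|<2L\}$, with $|e|\le3$ and $\sum e^2\le L^{\gamma-1-\varepsilon/2}$. Let $\mathbf A$ be Hermitian with $\|\mathbf A-\sum e(p)\mathbf h_p\mathbf h_p^H\|=o(1)$.*

*(i) $\|\mathbf A\|=\max|e|+o(1)$.*

*(ii) Suppose that at most $K<L$ integers $p$ satisfy $e(p)>e(0)-1/512$. Then the projector $\boldsymbol\Pi$ on $K$ leading eigenvectors of $\mathbf A^{[0]}$ satisfies $\|\boldsymbol\Pi\mathbf h\|=1-o(1)$.*

*Proof:* Let $\mathcal S=\{p:|e(p)|>\log^{-3}L\}\cup\{0\}$. By P1, the terms outside $\mathcal S$ have total norm at most $1/\log L$. The set $\mathcal S$ is small enough for P2. Polar decomposition then gives orthonormal vectors $\mathbf u_p=\mathbf h_p+o(1)$ such that

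$$\mathbf A=\sum_{p\in\mathcal S}e(p)\mathbf u_p\mathbf u_p^H+o(1).$$

This proves (i). By the min-max principle, the $(K+1)$th eigenvalue of $\mathbf A^{[0]}$ is at most $e(0)-1/512+o(1)$. Since $\mathbf h$ is supported in $\{0,\dots,L-1\}$, we also have $\|\mathbf A^{[0]}\mathbf h-e(0)\mathbf h\|=o(1)$. These two facts give (ii). ∎

### B. Halving the rank

Given the channel, each reference is independent of the segment on which it is evaluated. Lemma 6 therefore holds simultaneously for all the polynomially many references in Alg.2. For projectors of rank at most $K_0$, the error is $\prec L^{-\varepsilon/2}$. By (2), (14) and Lemma 7(i),

$$\|\widehat{\mathbf C}(\boldsymbol\Pi)\|=|\kappa|\max_pe_{\boldsymbol\Pi}(p)+o(1).$$

So if some candidate has $\max e_{\boldsymbol\Pi}=1-o(1)$, the candidate selected in step *(U)* has this property too. We show that such a candidate exists in every round. Since both signs are tried, we may divide $\mathbf A$ by $\kappa$.

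*1) First round.* Let $e=e_{\mathbf M}/\max e_{\mathbf M}$, and rescale $\mathbf A$ accordingly. The error in $\mathbf A$ is $\prec\sqrt{L/T}/Q(\mathbf M)\le L^{-\varepsilon}$. By (14), $\sum e^2\le L^{\gamma-1-2\varepsilon}\log^4L$. So fewer than $K_0$ indices have $e>1/2$.

Take $p=q$ at a maximum of $e$. Lemma 7(ii), applied to the profile $2e(p+\cdot)$, gives the required candidate.

*2) Later rounds.* Let the previous projector have rank $K\ge2$ and profile $e$, with maximum $e_{\max}\ge0.9$. Define

$$\mathcal S_j=\{p:e(p)\ge e_{\max}-4^{-j}\},\qquad1\le j\le5.$$

By P2, the sum of $e$ over any $2K+1$ indices is at most $(1+o(1))K$. Since $e\ge0.65$ on $\mathcal S_1$, we get $|\mathcal S_1|\le2K$. As $\mathcal S_5$ is nonempty, some $j\le4$ satisfies $|\mathcal S_j\setminus\mathcal S_{j+1}|<K/2$.

Let $p=\max\mathcal S_{j+1}$ and $q=\min\mathcal S_{j+1}$, and put $e'(k)=e(p+k)+e(q+k)$. Then $e'(0)\ge2e_{\max}-4^{-j}/2$.

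Suppose that $e'(k)>e'(0)-1/512$. Then $e'(k)>2e_{\max}-4^{-j}$, so both $p+k$ and $q+k$ lie in $\mathcal S_j$. If $k>0$, then $p+k$ is an element of $\mathcal S_j\setminus\mathcal S_{j+1}$ above $p$. If $k<0$, then $q+k$ is such an element below $q$. Counting $k=0$ as well, there are at most $K/2$ such integers $k$.

Apply Lemma 7(ii) to the sum of the two translates of $\mathbf A$. The projector on $K/2$ leading eigenvectors of $\mathbf A^{[p]}+\mathbf A^{[q]}$ satisfies $\|\boldsymbol\Pi\mathbf h\|=1-o(1)$, as required.

All the $o(1)$ terms are uniform over the rounds. They do not accumulate, since each round needs only $e_{\max}\ge0.9$. The last projector has rank one, which proves Proposition 2. ∎
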